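# Online Active Learning with Strong and Weak Annotators: Bias-Free Bounds for Noisy Regions of Finite Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selective sampling model of Malagò, Cesa-Bianchi and Renders. Strong labels follow a linear noise model in $\mathbb R^d$, and weak labels, which are $\kappa$ times cheaper, are further flipped with probability $p$ on an unknown region. Their concentration inequality has a bias term that grows with the number of perturbed labels. We replace it by an inequality with no such term, assuming that the region belongs to a known class of Littlestone dimension at most $k$. If $p$ lies in a known compact subinterval of $(0,1/2)$, then on adaptive streams with margin $\gamma$ we obtain regret $\widetilde O(d/\gamma)$ from $\widetilde O(d(k+d^2)/\gamma^2)$ weak labels and no strong ones. The algorithm is not computationally efficient. We also prove that a low-regret learner with access to both annotators pays $\widetilde\Omega(d\min\{\kappa,k+d\}/\gamma^2)$ for some class, provided the margin is small, the horizon $T$ is long, and $\log T\lesssim k\le e^{cd}$. In this regime we determine the minimax cost up to logarithms when $k\ge d^2$ or $\kappa\le k+d$, and up to a further factor $d$ otherwise.

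## 1 Introduction

An online active learner classifies a stream of data points and pays for the labels it chooses to see. If a reliable annotator and a cheap one are both available, it must also choose whom to ask. We study how much such a learner has to spend in order to predict almost as well as the Bayes classifier.

In the model of Malagò, Cesa-Bianchi and Renders [10], the strong label of $x_t$ has mean $\Delta_t=u^\top x_t$. The weak label has mean $(1-2p)\Delta_t$ on an unknown region and $\Delta_t$ elsewhere. Their main result, Equation (8) of [10], bounds the error $|\widehat\Delta_t-\Delta_t|$ of regularized least squares (RLS) trained on both kinds of labels. The bound contains a bias term proportional to the number of weak labels taken from the noisy region. They propose to keep this number small with a second classifier that sends such points to the strong annotator. No explicit rate for the regret or the cost is derived.

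Some bias in estimating $\Delta_t$ from weak labels is unavoidable. Indeed, $u$ with noise everywhere and $(1-2p)u$ with noise nowhere produce the same weak labels. Classification needs only the sign of $\Delta_t$, which is constant on the segment from $(1-2p)\Delta_t$ to $\Delta_t$. We therefore bound the distance of a forecast from this segment, and separately from its endpoints.

We add one structural assumption to [10]: the noisy region belongs to a known class of Littlestone dimension at most $k$. We also assume known bounds on $\|u\|$ and $p$, and a known horizon. Section 5 shows that, without some restriction on the region, weak labels alone admit no polynomial bounds. Let $T_\varepsilon$ be the number of steps with $|\Delta_t|<\varepsilon$. Our results are as follows.

- Theorem 1 is a cumulative concentration inequality for any adaptive mix of strong and weak labels. It involves neither the number of perturbed labels nor an eigenvalue of the design matrix.
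- Theorem 2 gives regret $\varepsilon T_\varepsilon+\widetilde O(d/\varepsilon)$ with $T_\varepsilon+\widetilde O((kd+d^3)/\varepsilon^2)$ weak queries and no strong query, when $p$ is known to be bounded away from $0$ and $1/2$. If $p$ is only bounded away from $1/2$, the term $kd$ becomes $kd^{3/2}$.
- Theorem 3 is a lower bound for learners that use both annotators. Under its conditions on the margin, the horizon and $k$, and for $k\ge d^2$, Corollary 4 gives the minimax cost on oblivious streams as $\widetilde\Theta(d\min\{\kappa,k\}/\gamma^2)$. In this worst case, one strong label is worth about $k$ weak ones.

For a single linear annotator, Dekel, Gentile and Sridharan [7] obtain regret $\varepsilon T_\varepsilon+\widetilde O(d/\varepsilon)$ with $T_\varepsilon+\widetilde O(d^2/\varepsilon^2)$ queries. On oblivious streams, the BBQ sampler [4] estimates margins to accuracy $\varepsilon$ with $\widetilde O(d/\varepsilon^2)$ queries. These analyses, including the multiple-teacher one in [7], require linear label means.

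The best earlier bound we know that covers our weak annotator is due to Sekhari, Sridharan, Sun and Wu [13]. Applied to the class of weak label means, it gives regret of order $\varepsilon T_\varepsilon+(d+k)/\varepsilon$ and queries of order $T_\varepsilon+(d+k)E/\varepsilon^2$, up to logarithms. Here $E$ is the eluder dimension of that class. At small scales $E$ is infinite already when the regions are single points, although then $k=1$. Theorem 2 removes $E$ from the query bound and $k$ from the regret bound.

The weak-labeler analyses [6, 16] require i.i.d. data and bound only the number of strong queries. Multiplicative errors also appear in linear bandits, where [9] tolerates relative errors of order $d^{-1/2}$. Our forecaster adapts known betting methods [2, 14]. The new ingredients are the count of the queries and the lower bound.

Section 2 describes the setting and the sampler, and Section 3 the forecaster on which it relies. Section 4 proves the upper bounds. Section 5 proves the lower bound and derives the minimax cost.

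## 2 Online Learning without a Disagreement Classifier

At each step $t=1,\dots,T$ the learner observes $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, which may depend on the entire past. It predicts $\hat y_t\in\{-1,+1\}$ and may query the annotators. Given $x_t$ and the past, their labels are independent signs with means
$$
\mathbb E\,Y_t^s=\Delta_t=u^\top x_t,\qquad 
\mathbb E\,Y_t^w=\begin{cases}a\Delta_t&\text{if }x_t\in\widetilde\Omega,\\ \Delta_t&\text{otherwise,}\end{cases}\qquad a=1-2p .
$$
The vector $u$, the rate $p$ and the region $\widetilde\Omega$ are fixed and unknown, and $|\Delta_t|\le1$. The learner knows:

- the horizon $T$ and a bound $U\ge\max\{1,\|u\|\}$;
- numbers $0\le p_0\le p\le p_1<1/2$, for which we write $\rho=1-2p_1$;
- a class $\mathcal H\ni\widetilde\Omega$ of Littlestone dimension at most $k$.

Any class of at most $2^k$ regions qualifies. For example, regions cut out by one quadratic inequality with coefficients of bounded bit length have $k=O(d^2)$.

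With $N_T$ weak queries and $D_T$ strong queries, the cost and the regret are
$$
C_T=N_T+\kappa D_T,\qquad R_T=\sum_{t=1}^T|\Delta_t|\,\mathbf 1\{\hat y_t\Delta_t<0\},
$$
where $\kappa\ge1$. Thus $\mathbb E R_T$ is the expected excess number of mistakes on the strong labels, as in [10]. Buying a weak label with each strong one, as is done there, would change the cost by a factor of at most two.

Let $\Theta=\{v:\|v\|\le U\}\times[\rho,1-2p_0]$ and $\theta^*=(u,a)$. For $\theta=(v,\alpha)$, the possible means of the label used at step $s$ form the set
$$
L_s(\theta)=\begin{cases}\{v^\top x_s\}&\text{for a strong label,}\\ \{v^\top x_s,\ \alpha v^\top x_s\}&\text{for a weak label.}\end{cases}
$$
Let $I_s(\theta)$ be its convex hull. The forecaster of Section 3 outputs a number $z_s\in[-1,1]$ before seeing the label. Let $Q_t$ be the set of queried steps up to time $t$. Our confidence set is
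$$
V_t=\Big\{\theta\in\Theta:\ \sum_{s\in Q_t}\operatorname{dist}(z_s,I_s(\theta))^2\le\beta_0,\quad \sum_{s\in Q_t}\operatorname{dist}(z_s,L_s(\theta))^2\le\beta_1\Big\},
$$
where, for a confidence parameter $\delta\in(0,1)$,
$$
\beta_0=32\ln\!\big(2(T+1)(1+4UT)^d\big)+8\ln(2/\delta)+16,\qquad \beta_1=\beta_0+32k\ln(T+1).
$$
The first radius does not depend on $k$, and the query bound relies on this.

**Algorithm 1** (selective sampler). For each $t=1,\dots,T$:

1. Observe $x_t$ and compute the forecast $z_t$ of its weak label.
2. Predict $\hat y_t=\operatorname{sgn}(z_t)$, with $\operatorname{sgn}(0)=1$.
3. If some $(v,\alpha)\in V_{t-1}$ satisfies $z_t\,v^\top x_t\le0$, query the weak label and update the forecaster.

We call a pair that triggers the query in line 3 a *witness*.

## 3 A Forecasting Algorithm for Mixed Labels

We use a result of Ben-David, Pál and Shalev-Shwartz [3]. If $\mathcal H$ has Littlestone dimension at most $k$, there are at most $(T+1)^k$ rules, each mapping $x_1,\dots,x_t$ to a bit, with the following property. For every region in $\mathcal H$ and every sequence of length $T$, some rule outputs the membership bit of $x_t$ at every step.

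Let $\mathcal N$ be the product of a $1/(2T)$-net of the ball of radius $U$ with the grid $\{0,1/T,\dots,1\}$. We may take $|\mathcal N|\le(T+1)(1+4UT)^d$. Once the annotator is chosen, each expert $i$ announces an interval $J_t(i)$, which we clip to $[-1,1]$. There are two families of experts.

- An *interval expert*, indexed by $\theta\in\mathcal N$, announces $I_t(\theta)$.
- A *point expert* is indexed by $(v,\alpha)\in\mathcal N$ and one of the rules above. It announces $\{\alpha v^\top x_t\}$ if the annotator is weak and the rule outputs 1, and $\{v^\top x_t\}$ otherwise.

Each family starts with total weight $1/2$, spread uniformly. Let $W_0(i)$ be the initial weights and $W(i)$ the current ones.

**Algorithm 2** (forecaster). At step $t$:

1. Output a minimizer $z_t$ of $\sum_iW(i)\operatorname{dist}(z,J_t(i))^2$ over $z\in[-1,1]$.
2. Define $r_t(i)$ so that $z_t+r_t(i)$ is the projection of $z_t$ onto $J_t(i)$.
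3. If a label $Y_t$ is received, multiply each $W(i)$ by $1+r_t(i)(Y_t-z_t)/8$.

This is a square-loss version of the betting-market estimator of Appel and Kosoy [2], and is close to defensive forecasting [14].

## 4 Analysis of the Mixed Model

We first derive the concentration inequality. For this we allow any sampler that gives the forecaster at most one label per step, and that chooses whether and whom to query before seeing that step's labels.

All announced intervals lie in $[-1,1]$, so $z_t$ minimizes its convex differentiable objective over all of $\mathbb R$. Hence $\sum_iW(i)r_t(i)=0$, and the total weight stays equal to one. Every update factor lies in $[1/2,3/2]$, so each weight stays in $(0,1]$. Using $\ln(1+w)\ge w-w^2$ for $|w|\le1/2$ and $|Y_s-z_s|\le2$, we get for every expert and every outcome
$$
\sum_{s\in Q_T}\Big(r_s(i)(Y_s-z_s)-\tfrac12r_s(i)^2\Big)\le8\ln\frac1{W_0(i)}.\tag{1}
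$$

Let $\mu_s\in L_s(\theta^*)$ be the conditional mean of $Y_s$. Take either $J_s^*=I_s(\theta^*)$ for all $s$, or $J_s^*=\{\mu_s\}$ for all $s$. In the first case some interval expert, and in the second some point expert, always announces endpoints within $1/T$ of those of $J_s^*$. Call this expert $i$.

Let $z_s+r_s^*$ be the projection of $z_s$ onto $J_s^*$. Then $|r_s^*-r_s(i)|\le1/T$. The summand of (1) is 4-Lipschitz in $r\in[-2,2]$, so replacing $r_s(i)$ by $r_s^*$ changes the sum by at most 4. Since $\mu_s\in J_s^*$, we also have $r_s^*(\mu_s-z_s)\ge(r_s^*)^2$. Therefore
$$
\tfrac12\sum_{s\in Q_T}(r_s^*)^2\le8\ln\frac1{W_0(i)}+4+\sum_{s\in Q_T}r_s^*(\mu_s-Y_s).
$$
By Hoeffding's lemma, $\exp\sum_{s\in Q_t}\big(r_s^*(\mu_s-Y_s)/2-(r_s^*)^2/8\big)$ is a supermartingale. With probability at least $1-\delta/2$, the last sum in the display is thus at most $\frac14\sum(r_s^*)^2+2\ln(2/\delta)$. Rearranging, and taking a union bound over the two choices of $J_s^*$, proves the following.

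**Theorem 1.** *In the setting of Section 2, for any such sampler, with probability at least $1-\delta$,*
$$
\sum_{s\in Q_T}\operatorname{dist}(z_s,I_s(\theta^*))^2\le\beta_0\qquad\text{and}\qquad\sum_{s\in Q_T}(z_s-\mu_s)^2\le\beta_1.\tag{2}
$$
*On this event $\theta^*\in V_t$ for every $t\le T$.*

Inequality (2) holds even if every label is weak and comes from the noisy region. It remains to bound how often $V_t$ contains a witness, which takes three deterministic lemmas. The first combines the binning argument of Russo and Van Roy [12] with the usual determinant potential [1].

**Lemma 1.** *Let $\phi_1,\dots,\phi_n,\psi_1,\dots,\psi_n\in\mathbb R^m$ have norm at most $B$, and let $G_{st}=\phi_s^\top\psi_t$. If $|G_{tt}|\ge1$ and $\sum_{s<t}\min\{1,G_{st}^2\}\le b$ for every $t$, then $n\le3(b+1)m\ln(1+nB^4)$.*

*Proof.* Place the indices, in increasing order, into $\lfloor b\rfloor+1$ bins. When $t$ arrives, some bin has $\sum_s\min\{1,G_{st}^2\}<1$, and hence $\sum_sG_{st}^2<1$. Put $t$ in that bin.

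Let $A=B^{-2}I+\sum_s\phi_s\phi_s^\top$, summed over the earlier members of the bin. Then $\psi_t^\top A\psi_t\le2$, so Cauchy–Schwarz gives $\phi_t^\top A^{-1}\phi_t\ge1/2$. Each insertion therefore multiplies the bin's determinant by at least $3/2$. In total, that determinant grows by a factor of at most $(1+nB^4)^m$. ∎

A quadratic polynomial vanishing at the two possible means, combined with Lemma 1, would give about $kd^2$ queries. To reach $kd$, we use the fact that two values can be rescaled to consecutive integers. The next lemma shows that, after a few indices are deleted, rounding the upper triangle of a nearly integral low-rank matrix keeps its rank low. Its proof is in the spirit of the dissociated-set arguments of additive combinatorics [5].

**Lemma 2.** *Let $f_1,\dots,f_n,g_1,\dots,g_n\in\mathbb R^m$ have norm at most $B$, and let $0<\tau<1/2$. Write $f_s^\top g_t=\nu_{st}+e_{st}$, where $\nu_{st}$ is a nearest integer. Suppose that $\sum_{s<t}e_{st}^2\le K$ for every $t$. Put $\ell=1+m\log_2(1+4nB^2/\tau)$. Then there are sets $J,S\subseteq\{1,\dots,n\}$ with*
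$$
|J|\le\ell,\qquad n-|S|\le\ell\big(1+8K\tau^{-2}\ln(4n^2)\big),
$$
*and vectors $c_t\in\{-1,0,1\}^J$, such that for all $s\le t$ in $S$,*
$$
\nu_{st}=\sum_{j\in J}c_{tj}\nu_{sj}\qquad\text{and}\qquad|e_{st}|\le\tau .
$$

The conclusion includes the diagonal $s=t$, although the hypothesis does not.

*Proof.* Let $\omega=\tau^2/(8\ln(4n^2))$. We build $J$ by scanning $t=n,n-1,\dots,1$. Write $J_t=\{j\in J:j>t\}$, which is already determined when $t$ is reached. Call $s\le t$ *live at $t$* if $\sum_{j\in J_t}e_{sj}^2\le\omega$. Put $t$ in $J$ unless there is $c_t\in\{-1,0,1\}^{J_t}$ such that
$$
\Big|f_s^\top g_t-\sum_{j\in J_t}c_{tj}\nu_{sj}\Big|\le\tau\quad\text{for every }s\text{ live at }t.\tag{3}
$$

To bound the final size of $J$, call $\sigma\in\{-1,1\}^J$ *good* if $|\sum_{j\in J_t}\sigma_je_{sj}|\le\tau/2$ for every pair $(s,t)$ with $s$ live at $t$. For uniform $\sigma$, Hoeffding's inequality shows that each of these at most $n^2$ conditions fails with probability at most $2e^{-\tau^2/(8\omega)}=1/(2n^2)$. So at least $2^{|J|-1}$ sign vectors are good.

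The sums $\sum_{j\in J}\sigma_jg_j$ lie in a ball of radius $nB$. This ball is covered by at most $(1+4nB^2/\tau)^m$ balls of radius $\tau/(2B)$. If $|J|>\ell$, two distinct good vectors $\sigma,\sigma'$ have their sums in the same small ball.

Let $t\in J$ be the smallest index at which they differ, say with $\sigma_t=1$. Set $c_{tj}=(\sigma'_j-\sigma_j)/2$ for $j\in J_t$. Then
$$
\Big\|g_t-\sum_{j\in J_t}c_{tj}g_j\Big\|\le\frac{\tau}{2B},\qquad\Big|\sum_{j\in J_t}c_{tj}e_{sj}\Big|\le\frac\tau2\quad\text{for every }s\text{ live at }t .
$$
These two inequalities imply (3), contradicting $t\in J$. Hence $|J|\le\ell$.

Let $S$ consist of the indices $s\notin J$ with $\sum_{j\in J_s}e_{sj}^2\le\omega$. Since $\sum_s\sum_{j\in J_s}e_{sj}^2\le\ell K$, at most $\ell+\ell K/\omega$ indices are left out. If $s\le t$ both lie in $S$, then $J_t\subseteq J_s$, so $s$ is live at $t$ and (3) holds. As $\tau<1/2$, the integer sum in (3) equals $\nu_{st}$. Extend $c_t$ by zeros. ∎

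**Lemma 3.** *Let $f_1,\dots,f_n,g_1,\dots,g_n\in\mathbb R^m$ have norm at most $B$, and let $y_{st}=f_s^\top g_t$. Let $\eta_t\in[0,1/\rho]$ and $B,b,K\ge1$. Suppose that for every $t$,*
$$
y_{tt}\le-1,\qquad\sum_{s<t}\operatorname{dist}(y_{st},[0,\eta_t])^2\le b,\qquad\sum_{s<t}\operatorname{dist}(y_{st},\{0,\eta_t\})^2\le K.
$$
*Then for every $\eta\in(0,1]$, with $\Lambda=\ln(3nB/(\rho\eta))$:*

*(a) the number of $t$ with $\eta_t<\eta$ is $O\big(m^2(b+K\eta^2)\Lambda\big)$;*

*(b) the number of $t$ with $\eta_t\ge\eta$ is $O\big(m^2b\Lambda^3+mK\Lambda^2/(\rho\eta)^2\big)$.*

*Proof.* The hypotheses pass to subsequences, so in each part we keep only the indices being counted. Write $h_{st}=\operatorname{dist}(y_{st},[0,\eta_t])$.

(a) As in the polynomial method for two-distance sets [8], let
$$
G_{st}=y_{st}(y_{st}-\eta_t)=(f_s\otimes f_s,\ f_s)^\top(g_t\otimes g_t,\ -\eta_tg_t).
$$
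Then $G_{tt}\ge1$. If $y_{st}\in[0,\eta_t]$, then $|G_{st}|\le\eta\operatorname{dist}(y_{st},\{0,\eta_t\})$. Otherwise $|G_{st}|\le h_{st}(h_{st}+1)$, so $\min\{1,G_{st}^2\}\le4h_{st}^2$. Apply Lemma 1 in dimension $m^2+m$ with budget $4b+K\eta^2$.

(b) Apply Lemma 2 to the vectors $f_s$ and $g_t/\eta_t$, with norm bound $B/\eta$, budget $K/\eta^2$ and $\tau=\rho/3$. It gives $|J|=O(m\Lambda)$ and discards $O(mK\Lambda^2/(\rho\eta)^2)$ indices. For $s\le t$ in $S$, define
$$
y'_{st}=\eta_t\nu_{st},\qquad G_{st}=3y'_{st}(y'_{st}-\eta_t).
$$
We have $|y'_{st}-y_{st}|\le\eta_t\tau\le1/3$. In particular $y'_{tt}\le-2/3$ and $G_{tt}\ge1$.

Let $s<t$. If $\nu_{st}\in\{0,1\}$, then $G_{st}=0$. Otherwise $h'=\operatorname{dist}(y'_{st},[0,\eta_t])$ is at least $\eta_t$. It follows that $|y'_{st}-y_{st}|\le h'/2$, so $h'\le2h_{st}$, and
$$
\min\{1,G_{st}^2\}\le|G_{st}|=3h'(h'+\eta_t)\le24h_{st}^2 .
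$$

Finally, $y'_{st}$ is the inner product of $(\nu_{sj})_{j\in J}$ with $\eta_tc_t$. As in (a), $G_{st}$ is then an inner product in dimension $|J|^2+|J|$, between vectors whose norms are polynomial in $n,B,1/\rho,1/\eta$. Lemma 1 uses only the entries with $s\le t$. With budget $24b$ it gives $|S|=O(m^2b\Lambda^3)$. ∎

We now return to Algorithm 1. The notation $\widetilde O$ hides powers of $\ln(2dTU/(\rho\varepsilon\delta))$.

**Theorem 2.** *In the setting of Section 2, Algorithm 1 makes no strong query. With probability at least $1-\delta$, simultaneously for all $\varepsilon\in(0,1]$,*
$$
R_T\le\varepsilon T_\varepsilon+\frac{\beta_0}{\rho^2\varepsilon},\qquad
N_T\le T_\varepsilon+\widetilde O\left(\frac{d^3+kd\,\min\{p_0^{-2},\sqrt d\}}{\rho^6\varepsilon^2}\right),
$$
*where $T_\varepsilon=|\{t:|\Delta_t|<\varepsilon\}|$, and the minimum is $\sqrt d$ if $p_0=0$.*

*Proof.* We work on the event (2). A step that contributes to the regret has $z_t\Delta_t\le0$. Then $\theta^*$ is a witness, so the step is queried, and $\operatorname{dist}(z_t,I_t(\theta^*))\ge\rho|\Delta_t|$. The sum of $\Delta_t^2$ over these steps is therefore at most $\beta_0/\rho^2$. Splitting at $|\Delta_t|=\varepsilon$ gives the regret bound.

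Let $\zeta=\rho\varepsilon/2$. A queried step with $|z_t|<\zeta$ either has $|\Delta_t|<\varepsilon$ or has $\operatorname{dist}(z_t,I_t(\theta^*))\ge\zeta$. There are at most $T_\varepsilon+\beta_0/\zeta^2$ such steps.

For each remaining queried step, choose a witness $(v_t,\alpha_t)$ and set
$$
f_t=(x_t/z_t,\ 1),\qquad g_t=(v_t,\ -1),\qquad\eta_t=1/\alpha_t-1\in[2p_0,1/\rho].
$$
These vectors lie in $\mathbb R^{d+1}$ and have norm at most $U+1+1/\zeta$. The witness condition gives $y_{tt}=v_t^\top x_t/z_t-1\le-1$. For any $\xi\in[\alpha_t,1]$,
$$
\Big|y_{st}-\Big(\frac1\xi-1\Big)\Big|=\frac{|\xi v_t^\top x_s-z_s|}{\xi|z_s|}\le\frac{|\xi v_t^\top x_s-z_s|}{\rho\zeta}.
$$
The map $\xi\mapsto1/\xi-1$ sends $[\alpha_t,1]$ onto $[0,\eta_t]$, and endpoints to endpoints. Since the witness lies in $V_{t-1}$, Lemma 3 applies with $b=\beta_0/(\rho\zeta)^2$ and $K=\beta_1/(\rho\zeta)^2$.

Choose $\eta=\max\{2p_0,d^{-1/4}\}$. If $\eta=2p_0$, part (a) counts no index. Otherwise $d^2K\eta^2=dK/\eta^2$. In both cases the total is $\widetilde O(d^2b+dK/(\rho\eta)^2)$. Substituting $\beta_0=\widetilde O(d)$ and $\beta_1=\widetilde O(d+k)$ completes the proof. ∎

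For fixed $\rho$, the regret has the same order as the bound of [7] for a learner that receives only strong labels. The complexity of the noisy region affects only the number of queries.

## 5 Lower Bound on the Cost of the Labels

We now show that the product $kd$ is necessary, unless the learner buys about as many strong labels as it would need without a weak annotator.

Fix $p\in(0,1/2)$, a margin $\gamma$ and a class $\mathcal H$. An *admissible problem* consists of a fixed sequence with $\|x_t\|\le1$, a vector with $\|u\|\le1$ and $|u^\top x_t|\ge\gamma$ for all $t$, and a region of $\mathcal H$ with noise rate $p$. The learner may be randomized, may know $p,\gamma,\mathcal H,T$, and may query both annotators at the same step. Constants in this section depend only on $p$.

**Lemma 4.** *There are constants $c_1,C_1>0$ with the following property. If $3\le k\le e^{c_1d}$, there are unit vectors $w_1,\dots,w_M\in\mathbb R^{d-2}$ and $\Gamma\in[2,3]$ such that, with $\Gamma_{ij}=\Gamma w_i^\top w_j$:*

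1. *$d(d+k)/(C_1\ln k)\le M\le d(d+k)$, and $\Gamma_{ij}\in[0,2p]$ for $i\ne j$;*
2. *for each $i$, at most $C_1M\ln k/d$ indices $j$ have $\Gamma_{ij}\ne0$;*
3. *for each $i$, at most $k$ indices $j$ have $0<\Gamma_{ij}<2p$.*

*Proof.* By taking $c_1$ small, we may assume that $d/\ln k$ exceeds any required constant.

If $k\le d$, we use a polynomial design as in [11]. Let $s=\lceil1/p\rceil$ and $\Gamma=2ps$. Choose a prime $q\ge s$ between $(d-2)/(2s)$ and $(d-2)/s$. For each of the $M=q^2$ affine functions on $\mathbb F_q$, take the normalized indicator of its graph over $s$ fixed arguments. This is a vector in $\mathbb R^{sq}$. Two distinct graphs share at most one point, so $\Gamma_{ij}\in\{0,2p\}$ for $i\ne j$. Each graph meets at most $sq$ graphs.

If $k>d$, let $\Gamma=2$. Draw $k$ uniform words of length $L=\lceil4p^{-2}\ln k\rceil$ over $\lceil2/p\rceil$ letters. Two words agree in more than $pL$ positions with probability at most $e^{-Lp^2/2}\le k^{-2}$, so some choice of words has no such pair. Their normalized one-hot encodings are $k$ unit vectors in dimension $r=L\lceil2/p\rceil$, with pairwise inner products in $[0,p]$. Place a copy of this family in each of $\lfloor(d-2)/r\rfloor$ orthogonal blocks. ∎

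**Theorem 3.** *For every $p\in(0,1/2)$ there are $c,C>0$ with the following property. Let $0<\gamma\le c$, let $T\ge d(d+k)$, and let $C\ln T\le k\le e^{cd}$. There is a class $\mathcal H$ of at most $2^k$ regions such that every learner satisfying*
$$
\mathbb E R_T\le\frac{c\,\gamma T}{d(d+k)}
$$
*on all admissible problems has, on some admissible problem,*
$$
\mathbb E C_T\ge\frac{c\,d\,\min\{\kappa,\ d+k\}}{\gamma^2\ln k}.\tag{4}
$$

*Proof.* Take the vectors of Lemma 4. Let $\lambda=\gamma/a$, which is at most $1/6$ for small $c$, and let $n=2^{\lfloor k/2\rfloor}$. Set $\pi_{ii}=1$. For $i\ne j$, define $\pi_{ij}\in[0,1]$ by
$$
(1-\Gamma_{ij})(1-2p\,\pi_{ij})=a.\tag{5}
$$
Thus $\pi_{ij}=1$ if $\Gamma_{ij}=0$, and $\pi_{ij}=0$ if $\Gamma_{ij}=2p$.

*The stream and the class.* Let the type $i_t$ cycle through $1,\dots,M$, so that each type occurs at least $T/(2M)$ times. Before play, draw independent bits $\chi_t(j,h)$ with means $\pi_{i_tj}$, for all $t\le T$, $j\le M$ and $h\le n$. Encode the array $\chi_t$ as a number $o_t\in[0,1]$ by a fixed injection, and put
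$$
x_t=(1,\ w_{i_t},\ o_t)/\sqrt3 .
$$
Let $\Omega_{j,h}$ be the set of points whose last coordinate encodes an array with bit $(j,h)$ equal to 1. The class $\mathcal H$ consists of these regions and $\mathbb R^d$. It does not depend on the draw. Since $M\le T\le e^{k/C}$, it has at most $Mn+1\le2^k$ members.

We compare the following laws of the interaction.

- Under $\mathbb P_0$, we have $u=\sqrt3\lambda(1,0,0)$ and $\widetilde\Omega=\mathbb R^d$. Every strong mean is $\lambda$ and every weak mean is $a\lambda$.
- Under $\mathbb P_j$, we have $u=\sqrt3\lambda(1,-\Gamma w_j,0)$ and $\widetilde\Omega=\Omega_{j,h}$, with $h$ uniform and independent of the stream. Then $\Delta_t=\lambda(1-\Gamma_{i_tj})$. This is at least $\gamma$ if $i_t\ne j$, and at most $-\gamma$ if $i_t=j$.

All these laws are mixtures of admissible problems, and the stream has the same distribution under each.

*The likelihood ratio.* Consider a label $Y$ with mean $\mu$ under $\mathbb P_0$ and mean $\mu+\xi$ under $(j,h)$. It contributes the factor $1+\xi Y/(1+\mu Y)$ to the likelihood ratio. Under $\mathbb P_0$, the variable $Y/(1+\mu Y)$ has conditional mean zero and conditional second moment $1/(1-\mu^2)\le2$. For fixed $j$, only two kinds of query have $\xi\ne0$.

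- A *direct* query is a strong query with $\Gamma_{i_tj}\ne0$, or a weak query with $i_t=j$. Here $|\xi|\le3\lambda$, and $\xi$ does not depend on $h$.
- A *masked* query is a weak query with $0<\Gamma_{i_tj}<2p$. Here $\xi$ equals $\xi_t(h)=\lambda(1-\Gamma_{i_tj})(1-2p\chi_t(j,h))-a\lambda$.

By (5), the variables $\xi_t(h)$ are centered. They are bounded by $\lambda$ in absolute value, independent across $h$, and independent of all earlier steps. At steps whose type admits no masked query, set $\xi_t(h)=0$.

Let $m_1=1/(1000\lambda^2)$ and $m_2=k/(20\lambda^2)$. Let $F$ be the product of the factors of the first $\lfloor m_1\rfloor$ direct queries, or of all of them if there are fewer. Each factor has conditional mean 1 and conditional second moment at most $1+18\lambda^2$. Hence
$$
\mathbb E_0(F-1)^2\le e^{18\lambda^2m_1}-1\le0.02 .
$$

For the masked queries we use a second-moment argument in the spirit of soft covering [15]. Let $Z_t(h)$ be the product, up to step $t$, of the factors of the first $\lfloor m_2\rfloor$ masked queries. As above, $\mathbb E_0Z_t(h)^2\le e^{2\lambda^2m_2}=e^{k/10}$.

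The average $Z_t=\frac1n\sum_hZ_t(h)$ is a martingale. The decision to query may depend on $\chi_t$, so we first bound its indicator by 1. The cross terms then vanish by independence:
$$
\mathbb E_0(Z_t-Z_{t-1})^2\le2\,\mathbb E_0\Big(\frac1n\sum_hZ_{t-1}(h)\xi_t(h)\Big)^2\le\frac{2\lambda^2e^{k/10}}n .
$$
For large $C$ this gives $\mathbb E_0(Z_T-1)^2\le2Te^{k/10}/n\le0.02$. By Chebyshev's inequality,
$$
\mathbb P_0(FZ_T\ge1/4)\ge0.84.\tag{6}
$$

*Choice of $j$.* Suppose that (4) fails on every admissible problem. Then $\mathbb E_0N_T\le cC_1M/\gamma^2$ and $\mathbb E_0D_T\le cd/(\gamma^2\ln k)$. Average over a uniform $j$. By Lemma 4, the expected number of direct queries is at most $2cC_1/\gamma^2$, and the expected number of masked queries is at most $cC_1k/\gamma^2$.

Under $\mathbb P_0$, each prediction $-1$ adds at least $\gamma$ to the regret. So the expected number of such predictions on type $j$ is, on average, at most $cT/M$.

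Let $\mathcal E_j$ be the event that there are at most $m_1$ direct queries, at most $m_2$ masked queries, and that $-1$ is predicted on at most half of the steps of type $j$. For small $c$, Markov's inequality gives an index $j$ with $\mathbb P_0(\mathcal E_j)\ge0.7$. On $\mathcal E_j$ the full likelihood ratio equals $FZ_T$. By (6),
$$
\mathbb P_j(\mathcal E_j)=\mathbb E_0[FZ_T\mathbf 1_{\mathcal E_j}]\ge(0.7-0.16)/4>1/8 .
$$
Under $\mathbb P_j$, the regret on $\mathcal E_j$ is at least $\gamma T/(4M)$. Thus $\mathbb E_jR_T\ge\gamma T/(32d(d+k))$, which is a contradiction for $c<1/32$. ∎

Taking $k=\lfloor e^{cd}\rfloor$, $T=k^2$ and $\kappa=d+k$ shows why the region must be restricted. If it is arbitrary, then at a fixed small margin a learner using only weak labels has regret or query count $e^{\Omega(d)}$, while $\ln T=O(d)$.

For a regret target $r$ and a class $\mathcal H$, consider the learners with $\mathbb E R_T\le r$ on all admissible problems, and take the infimum of their worst-case expected cost. Let $C^*(r)$ be the supremum of this quantity over classes of Littlestone dimension at most $k$.

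**Corollary 4.** *Assume the conditions of Theorem 3. Let $C'd\ln T/\gamma\le r\le c\gamma T/(d(d+k))$, where $C'$ is a large enough constant. Then, up to factors depending on $p$ and powers of $\ln T$,*
$$
\frac{d\,\min\{\kappa,\ k+d\}}{\gamma^2}\ \lesssim\ C^*(r)\ \lesssim\ \frac{d\,\min\{\kappa,\ k+d^2\}}{\gamma^2}.
$$
*The two sides match if $k\ge d^2$ or $\kappa\le k+d$.*

*Proof.* The lower bound is Theorem 3. Theorem 2, with $U=1$, $p_0=p_1=p$, $\varepsilon=\gamma$ and $\delta=1/T$, meets the regret target at cost $\widetilde O(d(k+d^2)/\gamma^2)$.

For cost $\widetilde O(\kappa d/\gamma^2)$, use only strong labels, with a query rule of BBQ type [4]. Let $A=I+\sum_{s\in Q_{t-1}}x_sx_s^\top$, and query when
$$
x_t^\top A^{-1}x_t\ge\vartheta:=\gamma^2\big/\big(1+\sqrt{2\ln(2T^2)}\big)^2 .
$$
Each query multiplies $\det A$ by at least $1+\vartheta$, so there are at most $2d\ln(1+T)/\vartheta$ queries.

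The queried set does not depend on the labels. The RLS estimate of $\Delta_t$ has bias at most $\|x_t\|_{A^{-1}}$, and its noise coefficients have Euclidean norm at most $\|x_t\|_{A^{-1}}$. By Hoeffding's inequality, with probability at least $1-1/T$ its error is below $\gamma$ at every unqueried step, and there we predict its sign. At queried steps we predict $\operatorname{sgn}(z_t)$. By (2) with $\delta=1/T$, the total expected regret is at most $\beta_0/\gamma+2\le r$. ∎

## 6 Conclusion

When the noisy region has bounded Littlestone dimension and the noise rate is bounded away from $1/2$, the learner need not avoid perturbed labels. Weak labels alone give regret of the order known for strong labels. In the regimes where Corollary 4 is tight, a worst-case optimal learner can commit to one annotator in advance.

Three questions remain open. First, our upper and lower bounds differ by a factor of up to $d$ when $k<d^2$ and $\kappa>k+d$. Second, we do not know whether the term $kd^{3/2}$ is needed when $p$ may be arbitrarily small. Third, our algorithm maintains exponentially many experts, and we have no efficient algorithm with the same guarantees.

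## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

[2] A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

[3] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[4] N. Cesa-Bianchi, C. Gentile, and F. Orabona. Robust bounds for classification via selective sampling. In *ICML*, 2009.

[5] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, 113(3):399–419, 2002.

[6] Y. Chen, K. Sankararaman, A. Lazaric, M. Pirotta, D. Karamshuk, Q. Wang, K. Mandyam, S. Wang, and H. Fang. Improved adaptive algorithm for scalable active learning with weak labeler. arXiv:2211.02233, 2022.

[7] O. Dekel, C. Gentile, and K. Sridharan. Robust selective sampling from single and multiple teachers. In *COLT*, 2010. Journal version in *Journal of Machine Learning Research*, 13:2655–2697, 2012.

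[8] D. G. Larman, C. A. Rogers, and J. J. Seidel. On two-distance sets in Euclidean space. *Bulletin of the London Mathematical Society*, 9:261–267, 1977.

[9] C. Liu, D. Qiao, M. Yin, I. Bogunovic, and Y.-X. Wang. No-regret linear bandits under gap-adjusted misspecification. arXiv:2501.05361, 2025.

[10] L. Malagò, N. Cesa-Bianchi, and J.-M. Renders. Online active learning with strong and weak annotators. NIPS workshop paper, 2014.

[11] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49(2):149–167, 1994.

[12] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NIPS*, 2013.

[13] A. Sekhari, K. Sridharan, W. Sun, and R. Wu. Selective sampling and imitation learning via online regression. In *NeurIPS*, 2023. arXiv:2307.04998.

[14] V. Vovk. Defensive forecasting for optimal prediction with expert advice. arXiv:0708.1503, 2007.

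[15] A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2):163–179, 1975.

[16] C. Zhang and K. Chaudhuri. Active learning from weak and strong labelers. In *NIPS*, 2015. arXiv:1510.02847.
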